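# Competitive Collaborative Learning at the Full-Information Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In *competitive collaborative learning*, $M$ agents face an adversarial $K$-armed bandit problem and talk over a public channel. An unknown coalition of honest agents has the same expected costs, and everyone else may lie. Awerbuch and Kleinberg showed that a coalition whose size is a constant fraction of $n=\max\{M,K\}$ converges in time polylogarithmic in $n$. The optimal convergence time has remained open. We give a polynomial-time protocol whose regret per coalition member is $O(\sqrt{T\log n})$ for every horizon $T$. The guarantee holds against an adaptive adversary and a dishonest majority, without shared randomness or secret state. When $M$ is polynomial in $K$, it matches, up to a constant factor, the regret of one learner who sees the cost of every arm. The optimal time to reach average regret $\varepsilon$ is therefore $\Theta(\varepsilon^{-2}\log K)$.

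## 1 Introduction

Suppose that $M$ agents each pull one of $K$ arms in each of $T$ rounds, and that a set $S$ of them wants to keep the following quantity small:

$$
\max_{a\in[K]}\ \frac{1}{|S|\,T}\,\mathbb E\sum_{m\in S,\ t\in[T]}\big(c_t^m(A_t^m)-c_t^m(a)\big).\tag{1}
$$

Here $A_t^m$ is the arm pulled by agent $m$ in round $t$, and the agent observes only its own cost $c_t^m(A_t^m)$. The members of $S$ are honest and have the same expected costs, but they do not know who they are. The other agents may have different tastes or may collude to mislead them. Awerbuch and Kleinberg (2005) introduced this model for reputation and recommendation systems, where quality changes over time and reviews can be fake.

An agent working alone needs $\Omega(K)$ rounds before (1) becomes small (Auer et al., 2002). Awerbuch and Kleinberg considered coalitions whose size is a constant fraction of $n=\max\{M,K\}$. Their algorithm, TrustFilter, converges in $\mathrm{polylog}(n)$ rounds, and its cumulative regret bound has the form $\mathrm{polylog}(n,T)\,T^{c}$ with $c>1/2$. They also raised the question of lower bounds on the convergence time.

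In this regime the whole dependence on the size of the system lies in the logarithmic factors, so a bound that is tight up to logarithms does not determine it. We identify the min-max regret up to a constant.

**Our Contributions.**

- **Tight Regret with a Dishonest Majority.** For every fixed $\alpha>0$, our protocol makes (1) at most $O(\sqrt{\log(n)/T})$ for every coalition of size at least $\alpha n$ (Theorem 6.1). The classical full-information lower bound carries over to this model (Theorem 4.1), and the two match when $M$ is polynomial in $K$.

- **The Optimal Convergence Time.** In the same regime, **$\Theta(\varepsilon^{-2}\log K)$ rounds are necessary and sufficient** for average regret $\varepsilon$ (Corollary 6.2).

- **A Potential Argument That Tolerates Lies.** Exponential weights works because regret against an arm raises that arm's weight. We construct a public distribution with this property from unverified reports. At every time scale, the coalition's regret against a candidate is bounded by the growth of the candidate's log-weight, plus a noise term.

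## 2 Problem Setting

**Notation.** Let $K\ge2$, $n=\max\{M,K\}$ and $L=\lceil\log_2 n\rceil$. Fix $\alpha\in(0,1]$ with $\alpha n\le M$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\alpha$. We write $x_+=\max\{x,0\}$ and $\|X\|_2=(\mathbb EX^2)^{1/2}$.

**Communication Model.** The agents share a synchronous public channel on which every post carries its author's identity. A constant number of posting steps precede each round of pulls.

**Adversary Model.** Before the game, the adversary chooses a coalition $S\subseteq[M]$ with $|S|\ge\alpha n$. It controls every agent outside $S$ and sees the entire past, including all coins already tossed. In each posting step it may wait for the posts of $S$ before making its own.

Let $\mathcal F_t$ be the history just before the pulls of round $t$. Given $\mathcal F_t$, the adversary draws cost vectors $c_t^m\in[0,1]^K$, independently of the fresh coins used for these pulls.

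**Assumption 1 (Consistency).** For each $t$ there is an $\mathcal F_t$-measurable vector $\mu_t$ such that $\mathbb E[c_t^m\mid\mathcal F_t]=\mu_t$ for all $m\in S$.

The realized costs of different agents may be arbitrarily correlated. Honest agents with other tastes can be simulated by the adversary, so a guarantee in this model applies to all large consistent coalitions at once.

**Algorithm Class.** A protocol knows $M,K,T$ and $\alpha$. An agent's posts and pulls depend on the channel, its own coins and its own observed costs.

**Min-Max Regret.** Let $\mathcal R_\alpha(M,K,T)$ be the infimum over protocols of the supremum of (1) over adversaries. The *$\varepsilon$-convergence time* is the least $T_0$ such that $\mathcal R_\alpha(M,K,T)\le\varepsilon$ for all $T\ge T_0$.

**Outline of the paper.** Section 3 compares the problem with its relaxations, and Section 4 proves the lower bound. Section 5 introduces the building blocks, and Section 6 gives the protocol. The upper bound is proved in the appendices.

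## 3 Related Problem Settings and Reductions

Each of the following settings removes one of our difficulties.

**Full information.** A learner who sees the whole cost vector has min-max average regret of order $\min\{1,\sqrt{\log(K)/T}\}$ (Cesa-Bianchi and Lugosi, 2006). Christiano (2016) gives manipulation-resistant collaborative algorithms in this feedback model. There, every honest user can evaluate every expert directly.

**No dishonest agents.** If everyone is honest, the agents can average their importance-weighted estimates. About $K$ observations per round then recover the full-information rate. See Seldin et al. (2014), and Cesa-Bianchi et al. (2019) and Qiu et al. (2026) for versions on networks. With a dishonest majority, neither means nor medians of the reports are reliable.

**Stationary or identical costs.** Vial et al. (2020) and Mitra et al. (2022) allow malicious agents in stochastic bandits, where a recommendation can be checked by pulling the arm again. In our setting a claim about a past interval cannot be checked later. Awerbuch and Hayes (2007) study dynamic regret when the honest players' valuations coincide exactly.

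To our knowledge, TrustFilter's is the best published guarantee when all three difficulties are present.

## 4 Collaboration Cannot Beat Full Information

We give every agent the same costs, as in the coordinated attack of Patel et al. (2023), and apply a standard hard instance for prediction with expert advice.

**Theorem 4.1 (Lower Bound with Honest Agents).** *For all $M,K,T$,*
$$\mathcal R_\alpha(M,K,T)\ \ge\ \tfrac14\min\Big\{1,\sqrt{\lfloor\log_2K\rfloor/T}\Big\}.$$

*Proof.* Take $S=[M]$ and $p=\min\{T,\lfloor\log_2K\rfloor\}$. Fix a surjection $s:[K]\to\{\pm1\}^p$. Form $p$ blocks of $\lfloor T/p\rfloor$ rounds, and give any remaining rounds zero cost. In round $t$ of block $j$, set $c_t^m(a)=(1-s_j(a)\epsilon_t)/2$ for every $m$, where the $\epsilon_t$ are independent uniform signs.

Every pull in a block has expected cost $1/2$. Some arm agrees with the sign of $\sum_t\epsilon_t$ in every block. A sum of $\ell$ uniform signs has expected absolute value at least $\sqrt{\ell/2}$ (Szarek, 1976). Hence the expected cumulative regret per agent against that arm is at least
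$$\frac p2\sqrt{\lfloor T/p\rfloor/2}\ \ge\ \frac14\sqrt{pT}.$$
Some fixed sign sequence attains this value, and the adversary plays it. ∎

## 5 Delegation Gives a Polylogarithmic Overhead

As in TrustFilter, agents delegate their decisions along a random walk.

A *learner* $v$ is a bandit algorithm owned by an agent. It has a *rate* $\rho\in(0,1]$ and a list of $d$ *experts*, each of which is an arm or a learner. Repeated entries count separately. In round $t$ the owner posts a distribution $w_t^v$ on the list.

Start a walk at $v$ and follow the posted distributions until an arm is reached. A walk that never stops, or that meets a missing or malformed post, is deemed to stop at arm 1. Let $p_t^v$ be the law of the final arm. For an arm $a$, let $p_t^a$ be the point mass at $a$. Define
$$f_t(v)=\langle p_t^v,\mu_t\rangle,\qquad F_J(v)=\sum_{t\in J}f_t(v).$$
For a learner with a valid post, conditioning on the first step gives $f_t(v)=\sum_ew_t^v(e)f_t(e)$. This holds even when the lists form cycles.

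In each round an agent *activates* at most one of its learners, choosing each with probability equal to its rate. If it activates $v$, it draws $e_t\sim w_t^v$, pulls an arm from $p_t^{e_t}$, and observes a cost $Y_t$. On an interval $J$ of length $\ell$, a learner starts from uniform weights and uses
$$
w_{t+1}^v(e)\ \propto\ w_t^v(e)\Big(1-\frac{\eta\,Y_t\,\mathbb 1\{v\text{ is activated},\ e_t=e\}}{\rho\,w_t^v(e)+\eta}\Big),\qquad\eta=\sqrt{\rho/\ell}.\tag{2}
$$
This is a variant of implicit exploration (Kocák et al., 2014; Neu, 2015). Put
$$\mathrm{Reg}_J(v)=\Big(F_J(v)-\min_eF_J(e)\Big)_+,\qquad \hat F_J(v)=\frac1\rho\sum_{t\in J}Y_t\,\mathbb 1\{v\text{ is activated}\}.$$
We omit the subscript when $J=[T]$.

**Lemma 5.1 (One Learner).** *Let $v$ be owned by a member of $S$. Conditionally on the history before the first pull of $J$, for every $x\ge0$,*
$$\Pr\big[\mathrm{Reg}_J(v)>(5d+2x)\sqrt{\ell/\rho}\big]\le\tfrac12e^{-x},\qquad \Pr\big[|\hat F_J(v)-F_J(v)|>(2+x)\sqrt\ell/\rho\big]\le\tfrac12e^{-x}.$$
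*In particular, $\|\mathrm{Reg}_J(v)\|_2\lesssim d\sqrt{\ell/\rho}$.*

Regrets add along paths. If $v_1$ lists $v_2$, and so on, and $v_j$ lists $e$, then
$$F_J(v_1)\le F_J(e)+\sum_{i\le j}\mathrm{Reg}_J(v_i).\tag{3}$$
Short paths exist by the usual doubling argument for rumor spreading (cf. Karp et al., 2000).

**Lemma 5.2 (Short Paths).** *Let $H$ be a set of $h$ learners inside a population of size at most $h/\beta$. Each lists $(r+1)s$ independent uniform members of the population, where $\beta s\ge8$. Let $A,G\subseteq H$ be nonempty and independent of these samples. Then there is a path inside $H$ from $G$ to $A$ with at most $r+1$ edges, except with probability*
$$r\,e^{-\min\{h,\beta s\}/32}+\exp\big(-\beta s|G|\min\{2^r/h,\,1/8\}\big).$$

**Limitations of Delegation.** These lemmas lead to cumulative regret $\mathrm{polylog}(n)\sqrt T$. However, reaching most of $n$ arms with lists of length $d$ takes about $\log_dn$ edges, and each edge can cost $\sqrt{dT}$. So (3) alone gives nothing below $\sqrt T\log n$, which corresponds to convergence time $\log^2n$. To improve on this, the path to a good arm must become shorter as the coalition accumulates regret against it.

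## 6 A Dishonest Majority Costs Only a Constant Factor

Our protocol has three stages. A sparse delegation network carries the performance of a good arm to a small set of *finalists*, using $O(\log\log n)$ edges. A committee of *explorers* then competes with the finalists. Finally, all agents follow the explorers. The explorers are a small fraction of the population, so their experiments have little effect on (1).

**Constants.** Let $b\ge8$ be the least integer satisfying
$$b\ge1+512\,\alpha^{-2}\ln(16e\,b^4).\tag{4}$$
Set
$$B=b^4,\qquad\delta=\frac1{6B},\qquad D=\Big\lceil\frac6{\alpha\delta^2}\Big\rceil,\qquad Q=L^{C_1},\qquad r=\lceil3\log_2Q\rceil.$$
The integer $C_1$ depends only on $\alpha$ and is fixed in Appendix B.

We may assume that $n$ exceeds a constant depending on $\alpha$. Otherwise each agent runs one learner of rate 1 on all arms. We may also assume $T\ge BL$, since otherwise the claimed bound is trivial. By appending rounds of zero cost, we take $T$ to be a power of $B$.

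**Intervals.** Choose $g$ with $L\le B^g<BL$, and write $\tau=T/B^g=B^u$. Let $k=\min\{u,\lceil4\log_2L\rceil\}$. For $i=-g,\dots,k$, *level $i$* partitions $[T]$ into intervals of length $\ell_i=\tau B^{-i}$. These intervals form a $B$-ary tree with root $[T]$. We call those of level $0$ *epochs* and those of level $k$ *leaves*. Define margins
$$\theta_i=160D\,b^{-i}\sqrt\tau\quad(i\ge0),\qquad\theta_i=0\quad(i<0).$$

---

**Algorithm 1: The protocol**

1. **Committees.** Each agent posts a uniform label in $[Q]$ and another in $[Q^2]$. Invalid labels count as 1. The explorers $\mathcal E$ are a smallest nonempty class of the first labeling, and the finalists $\mathcal V$ are a smallest nonempty class of the second. Let $N=|\mathcal E|$.

2. **Permanent learners.** Each agent then creates three learners that run on all of $[T]$. All samples are independent and uniform.

   | Learner | Rate | Experts |
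   |---|---|---|
   | solo | $n^{-2}$ | all arms |
   | safe | $L^{-8}$ | its own solo learner; $L^2$ sampled arms; the safe learners of $(L+1)L^2$ sampled agents |
   | main | $1/2$ | its own safe learner; $r$ sampled arms; the main learners of $(r+1)r$ sampled agents; the level-$(-g)$ learners of $r$ sampled explorers |

3. **Explorer learners.** Each explorer $m$ also owns, for each level $i$, a learner $v_m^i$ of rate $2^{-|i|-4}$. At the start of each level-$i$ interval $J$, it restarts with a freshly drawn list containing:
   - its own safe learner;
   - the level-$i$ learners of $D2^{|i|}$ uniformly sampled explorers, called its *neighbors*;
   - its own learner $v_m^{i+1}$, if $i<k$;
   - the main learner of one finalist drawn from the prior $q_J$ of Algorithm 2, if $i\ge1$. This finalist is its *probe*.

   The explorer posts the list at the start of $J$ and the *report* $\hat F_J(v_m^i)$ at the end.

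4. **Play.** In each round, each agent posts its learners' weights, activates at most one learner, and updates by (2). If it activates none, it pulls an arm from its main learner's distribution.

---

Step 1 is the lightest-bin protocol of Feige (1999). For a measure $\nu$ on $\mathcal V$ of total mass $|\nu|\le3$, define the distribution
$$\bar\nu=\nu/4+(1-|\nu|/4)\,\mathrm{Unif}(\mathcal V).$$

---

**Algorithm 2: Public priors**

Each interval $I$ of level $i\ge0$ receives a prior $q_I$ and returns a posterior $q_I^+$. The first epoch receives the uniform distribution, and each later epoch receives the posterior of the previous one. A leaf returns $q_I^+=q_I$. Any other $I$, with children $J_1,\dots,J_B$, proceeds as follows.

1. Set $\nu_0=q_I$. Give each ordered pair of explorers a *token* of mass $1/N^2$.
2. For $j=1,\dots,B$:
   - Run $J_j$ with prior $q_{J_j}=\bar\nu_{j-1}$.
   - For each pair $(m,m')$ whose token is unspent, spend it on the probe of $m$ if the report of $m$ on $J_j$ is lower than that of $m'$ by more than $6\theta_{i+1}$. Pairs with invalid posts spend nothing.
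   - Set $\nu_j=\nu_{j-1}+(\text{tokens just spent})+q_{J_j}^+/B$.
3. Return $q_I^+=\bar\nu_B$.

---

Every agent can compute the priors from the channel. The prior, the tokens and the children each contribute mass at most 1, so $|\nu_j|\le3$ whatever is posted. Consequently, for every finalist $x$,
$$q_I(x)\ge\frac1{4|\mathcal V|},\qquad q_I^+(x)\ge\frac{q_I(x)}4.\tag{5}$$

The idea is as follows. Honest explorers follow one another, so most of them have nearly equal costs, and most honest pairs keep their tokens. If a finalist is much better than these explorers, those who probe it spend their tokens on it, and its weight grows by a constant factor. A larger advantage is converted into weight at finer levels. Probes are drawn afresh for each child, so the adversary cannot know in advance whose tokens to exhaust.

Spreading recommendations by sampling from untrusted peers goes back to Awerbuch et al. (2004). The mixing of a prior with its children's posteriors resembles context-tree weighting (Willems et al., 1995).

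**Theorem 6.1 (Full-Information Regret with a Dishonest Majority).** *Under Assumption 1, for every coalition with $|S|\ge\alpha n$ and every arm $a^\star$, Algorithm 1 satisfies*
$$\frac1{|S|\,T}\,\mathbb E\sum_{m\in S,\ t\in[T]}\big(c_t^m(A_t^m)-c_t^m(a^\star)\big)\ \lesssim\ \sqrt{\frac{\log n}T}.$$

Together with Theorem 4.1, this gives the following.

**Corollary 6.2 (Optimal Regret and Convergence Time).** *Fix $\alpha$ and $c$, and suppose $\alpha K\le M\le K^c$. Then*
$$\mathcal R_\alpha(M,K,T)=\Theta\Big(\min\Big\{1,\sqrt{\log(K)/T}\Big\}\Big).$$
*For $\varepsilon\le1/8$, the $\varepsilon$-convergence time is $\Theta(\varepsilon^{-2}\log K)$. The constants depend only on $\alpha$ and $c$.*

**Implications of Theorem 6.1.** Take $M=K$ and let 99% of the agents be dishonest. Each honest agent observes one cost per round. On average these agents still match, up to a constant, the best worst-case guarantee of a learner who observes all $K$ costs. The protocol runs in polynomial time, because the distributions $p_t^v$ are absorption probabilities of a Markov chain of polynomial size. Restarting it on horizons $1,2,4,\dots$ removes the need to know $T$.

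**Limitations of Algorithm 1.** The hidden constant is large, and we have not optimized its dependence on $\alpha$. The theorem does not cover coalitions smaller than $\alpha n$. The optimal rate is for the coalition average against a fixed arm, as in (1). For an individual member, our proof gives cumulative regret $\mathrm{polylog}(n)\sqrt T$.

## 7 Conclusion and Future Work

We have determined the min-max regret and the convergence time of competitive collaborative learning for coalitions of linear size. Three questions remain.

1. What is the exact dependence on $\alpha$? In particular, does the cost of distrust add to $\log K$ or multiply it?
2. Can every individual member attain the same rate when the adversary targets that member?
3. Does the rate hold when the comparator is chosen after an adaptive adversary has seen the agents' lists?

## Appendix A: Proofs of Lemmas 5.1 and 5.2

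*Proof of Lemma 5.1.* Write $w_t=w_t^v$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $\phi_t(e)>0$ be the factor in (2). The normalizer is $\sum_ew_t(e)\phi_t(e)=1-\eta\zeta_t$, where
$$\zeta_t=\frac{w_t(e_t)Y_t}{\rho w_t(e_t)+\eta}\,\mathbb 1\{v\text{ is activated}\}\in[0,1/\rho].$$
Each weight starts at $1/d$ and ends at most 1. Since $-\ln(1-y)\ge y$, every expert $e$ satisfies
$$\eta\sum_t\zeta_t\le\ln d-\sum_t\ln\phi_t(e).\tag{6}$$

Given that $v$ is activated and $e_t=e$, the cost $Y_t\in[0,1]$ has mean $f_t(e)$, and $1/\phi_t(e)\le1+\eta Y_t/(\rho w_t(e))$. Therefore
$$\mathbb E_t[1/\phi_t(e)]\le e^{\eta f_t(e)}.$$
Next, $w^2/(w+\eta/\rho)\ge w-\eta/\rho$ gives $\mathbb E_t\zeta_t\ge f_t(v)-d\eta/\rho$. Also $\mathbb E_t\zeta_t^2\le1/\rho$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain
$$\mathbb E_te^{-\eta\zeta_t}\le\exp\big(-\eta f_t(v)+(d+1)\eta^2/\rho\big).$$

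Apply Markov's inequality to the resulting $d+1$ supermartingales, and recall that $\eta^2\ell/\rho=1$. Except with probability $(d+1)e^{-y}$,
$$-\sum_t\ln\phi_t(e)\le\eta F_J(e)+y\ \text{ for all }e,\qquad\eta F_J(v)\le\eta\sum_t\zeta_t+d+1+y.$$
Combine these with (6) and take $y=x+\ln(2d+2)$. This gives $\eta\,\mathrm{Reg}_J(v)\le\ln d+d+1+2y\le5d+2x$.

For the second claim, $\hat F_J(v)-F_J(v)$ is a sum of $\ell$ martingale differences, each in a predictable interval of length $1/\rho$. The Azuma–Hoeffding inequality bounds the probability by $2e^{-2(2+x)^2}\le e^{-x}/2$. ∎

*Proof of Lemma 5.2.* Split each list into $r+1$ batches of size $s$. Let $A_0=A$. Obtain $A_j$ by adding to $A_{j-1}$ the members of $H$ whose $j$-th batch meets $A_{j-1}$.

If $x=|A_{j-1}|<h/8$, the number added is binomial with mean at least
$$\frac h2\big(1-e^{-\beta sx/h}\big)\ge\frac14\min\{h,\beta sx\}.$$
By Chernoff's bound, at least $\min\{h/8,x\}$ members are added, except with probability $e^{-\min\{h,\beta s\}/32}$. If none of the $r$ steps fails, then $|A_r|\ge\min\{2^r,h/8\}$. The last batches of $G$ contain $s|G|$ independent samples, each lying in $A_r$ with probability at least $\beta|A_r|/h$. This gives the second term. ∎

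## Appendix B: Proof of Theorem 6.1

We call Steps 1 and 2 of Algorithm 1 the *setup*. Let $H=S\cap\mathcal E$ and $h=|H|$. The following lemma, proved in Appendix C, is the main step.

**Lemma B.1 (Explorers Compete with Each Finalist).** *Condition on a setup in which*
$$h\ge\frac{\alpha n}{2Q},\qquad N\le\frac nQ,\qquad|\mathcal V|\le\frac n{Q^2}.\tag{7}$$
*Let $v^\star$ be the main learner of any fixed finalist. There is a random variable $Y\ge0$ with $\mathbb EY\lesssim\sqrt{TL}$ such that, with probability at least $1-L^{-16}$, at least $h/2$ members $m\in H$ satisfy*
$$F(v_m^{-g})\le F(v^\star)+Y.$$

*Proof of Theorem 6.1.* We bound the cumulative regret per member by $O(\sqrt{TL})$.

**A crude bound for every learner.** For $m\in S$, let $W_m=(F(\mathrm{safe}_m)-F(a^\star))_+$. Some safe learner in $S$ lists $a^\star$, except with probability $e^{-\alpha L^2}$. Apply Lemma 5.2 to the safe learners of $S$, with $L+1$ batches of size $L^2$, $\beta=\alpha$ and $G=\{\mathrm{safe}_m\}$. Except with probability $n^{-4}$, a path of at most $L+2$ such learners leads from $\mathrm{safe}_m$ to $a^\star$.

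Given the setup, each safe learner in $S$ has $\|\mathrm{Reg}\|_2\lesssim L^7\sqrt T$, and each solo learner has $\|\mathrm{Reg}\|_2\lesssim n^2\sqrt T$. Use (3) along the path if it exists, and through $\mathrm{solo}_m$ otherwise. This gives
$$\|W_m\|_2\lesssim L^8\sqrt T.\tag{8}$$

The number of intervals, the lengths of the explorers' lists and their inverse rates are all $L^{O(1)}$, with exponents that depend only on $\alpha$. Each explorer learner lists its owner's safe learner on every interval. By Lemma 5.1 and (8), there is an integer $C_0=C_0(\alpha)\ge8$, independent of $C_1$, such that
$$\Big\|\mathbb 1\{m\in\mathcal E\}\max_i\big(F(v_m^i)-F(a^\star)\big)_+\Big\|_2\lesssim L^{C_0}\sqrt T.\tag{9}$$
We fix $C_1=\max\{2C_0,\lceil200/\alpha\rceil\}$.

**Good setups.** The following three properties hold together with probability $1-O(L^{-16})$.

(a) *The bounds (7) hold, and $|S\cap\mathcal V|\ge|S|/(2Q^2)$.* By Chernoff's bound, every class of both labelings contains at least half its expected number of members of $S$, except with probability $2Q^2e^{-\alpha n/(8Q^2)}\le1/Q$. All classes are then nonempty, and a smallest class has at most the average size.

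(b) *Some finalist's main learner $v^\star$ starts a path of at most $r+2$ main learners of $S$ that leads to $a^\star$.* Some main learner in $S$ lists $a^\star$, except with probability $e^{-\alpha r}$. Given (a), apply Lemma 5.2 with $s=r$, $\beta=\alpha$ and $G$ the main learners of $S\cap\mathcal V$. Since $2^r\ge Q^3$, its failure probability is at most $re^{-\alpha r/32}+e^{-\alpha r}\le L^{-16}$.

(c) *For every $G\subseteq H$ with $|G|\ge h/2$, at most $L^{-16}|S|$ main learners of $S$ list no explorer from $G$.* Given (a), the main learners miss a fixed $G$ independently, each with probability at most $e^{-\alpha r/4}\le e^{-2}L^{-16}$. The property therefore fails for this $G$ with probability at most $\exp(-L^{-16}|S|)$. There are at most $2^{n/Q}$ sets $G$, and $n/Q\le L^{-16}|S|/2$, so a union bound suffices.

**The main learners.** Let $m$ be uniform in $S$, independently of the game. On a good setup, fix $v^\star$ and its path from (b), and apply Lemma B.1. By (c), with overall probability $1-O(L^{-16})$, the learner $\mathrm{main}_m$ lists an explorer that satisfies the lemma's conclusion. On that event, (3) gives
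$$F(\mathrm{main}_m)-F(a^\star)\le\mathrm{Reg}(\mathrm{main}_m)+Y+\sum_{v\text{ on the path}}\mathrm{Reg}(v).$$
Off that event, the left side is at most $\mathrm{Reg}(\mathrm{main}_m)+W_m$.

Main learners have $O(r^2)$ experts and rate $1/2$. Lemma 5.1, (8) and the Cauchy–Schwarz inequality now yield
$$\mathbb E\big(F(\mathrm{main}_m)-F(a^\star)\big)_+\lesssim r^3\sqrt T+\sqrt{TL}+L^{-8}\cdot L^8\sqrt T\lesssim\sqrt{TL},$$
because $r\lesssim\log L$.

**Combining the learners.** Given $\mathcal F_t$, the expected cost of agent $m$ is a convex combination of $f_t(v)$ over its learners, with coefficients fixed by the setup. We bound each learner's contribution to the regret.

- The main learner contributes $O(\sqrt{TL})$.
- The solo learner contributes $O(n^{-2}\cdot n^2\sqrt T)$.
- The safe learner contributes $O(L^{-8}\cdot L^8\sqrt T)$.
- By (a), $\Pr[m\in\mathcal E]\lesssim1/Q$. By (9) and Cauchy–Schwarz, the explorer learners contribute $O(Q^{-1/2}L^{C_0}\sqrt T)=O(\sqrt T)$.

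Adding these and dividing by $T$ proves the theorem. ∎

## Appendix C: Proof of Lemma B.1

All probabilities are conditional on the setup. By (7), $h/N\ge\alpha/2$. We identify $v^\star$ with its owner when evaluating measures on $\mathcal V$.

### C.1 Noise

For a level-$i$ interval $J$ and $m\in H$, define
$$\xi_J(m)=\max\big\{\mathrm{Reg}_J(v_m^i),\ |\hat F_J(v_m^i)-F_J(v_m^i)|\big\},\qquad\sigma_i=160D\,4^{|i|}\sqrt{\ell_i}.$$
The list of $v_m^i$ has at most $2D2^{|i|}$ entries. Lemma 5.1 gives $\Pr[\xi_J(m)>(1+x)\sigma_i]\le e^{-x}$, conditionally on the history before the first pull of $J$. For $i\ge0$ we have $\theta_i/\sigma_i=(b/4)^i\ge2^i$. Under the same conditioning, it follows that
$$\mathbb E(\xi_J(m)-\theta_i)_+\le\begin{cases}\sigma_i\,e^{1-2^i},&i\ge0,\\2\sigma_i,&i<0.\end{cases}$$

Let $P_J\subseteq H$ be the set of explorers whose probe on $J$ is $v^\star$. It is determined before the first pull of $J$. Define
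$$z_J=\frac1{\delta h}\sum_{m\in H}(\xi_J(m)-\theta_i)_+\ +\ \frac1{\delta|P_J|}\sum_{m\in P_J}(\xi_J(m)-\theta_i)_+,$$
where the second term is zero if $P_J$ is empty. By Markov's inequality,
$$\xi_J(m)>\theta_i+z_J\ \text{ for at most a }\delta\text{ fraction of }H\text{ and at most a }\delta\text{ fraction of }P_J.\tag{10}$$

There are $B^{g+i}$ intervals of level $i$. Summing over the whole tree,
$$\mathbb E\sum_Jz_J\ \lesssim\ B^g\sqrt\tau\Big(\sum_{i<0}(4/b^2)^{|i|}+\sum_{i\ge0}B^ie^{-2^i}\Big)\ \lesssim\ \sqrt{TL}.\tag{11}$$
This uses no independence between the costs of different agents.

### C.2 Typical explorers and sampling

Let $y_J$ be the $\lceil\delta h\rceil$-th smallest of the numbers $F_J(v_m^i)$, $m\in H$, and define
$$\mathrm{Lag}(J)=y_J-F_J(v^\star).$$
Call $m\in H$ *typical on $J$* if
$$\xi_J(m)\le\theta_i+z_J\qquad\text{and}\qquad y_J\le F_J(v_m^i)\le y_J+\theta_i+z_J.$$
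For an interval with children $J_1,\dots,J_B$, let $U_j$ be the set of members of $H$ that are typical on all of $J_1,\dots,J_j$. Put $U_0=H$.

We use three events.

**(E1)** *For every interval and every $G\subseteq H$ with $|G|\ge\delta h$, at most $\delta h$ members of $H$ have no neighbor in $G$.*

An explorer misses a fixed $G$ with probability at most $e^{-D\alpha\delta/2}$. Take a union bound over $G$ and over the set of explorers who miss it. The failure probability per interval is at most $4^he^{-D\alpha\delta^2h/2}\le e^{-h}$.

**(E2)** *For every child $J_j$ of level at least 1, writing $q=q_{J_j}(v^\star)$, we have $1\le|P_{J_j}|\le2hq$. If $|U_{j-1}|\ge h/2$, we also have $|P_{J_j}\cap U_{j-1}|\ge hq/4$.*

Both $q$ and $U_{j-1}$ are determined before the probes of $J_j$ are drawn. By (5) and (7), $hq\ge\alpha Q/8$. Chernoff's bound gives failure probability $e^{-\Omega(\alpha Q)}$ per interval.

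**(E3)** *Every leaf $J$ has $\mathrm{Lag}(J)\le\theta_k$.*

If $k=u$, leaves have length 1 and $\theta_k\ge1$, so this always holds. Otherwise $2^k\ge L^4$, and each list contains at least $(L+1)L^2$ neighbors. The probes are independent of the neighbors. When $P_J$ is nonempty, apply Lemma 5.2 with $A=P_J$, $\beta=\alpha/2$, and $L+1$ batches of size $L^2$.

Except with probability $h\,e^{-\Omega(\alpha L^2)}$, every member of $H$ is within $L+1$ edges of $P_J$ and has $\xi_J(m)\le L^2\sigma_k$. Then (3) gives, for all $m\in H$,
$$F_J(v_m^k)-F_J(v^\star)\le(L+2)L^2\sigma_k\le2^k\sigma_k\le\theta_k.$$

There are $L^{O(1)}$ intervals, so (E1)–(E3) hold together with probability at least $1-L^{-16}$. The rest of the proof is deterministic on this event.

**Most explorers are typical.** Apply (E1) to $G=\{m\in H:F_J(v_m^i)\le y_J\}$. An explorer with a neighbor in $G$ has $F_J(v_m^i)\le y_J+\xi_J(m)$. Fewer than $\delta h$ explorers have $F_J(v_m^i)<y_J$. Together with (10), this shows that at most $3\delta h$ members of $H$ are atypical on $J$. In particular,
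$$|U_j|\ge(1-3B\delta)h=h/2.$$

**Lags add over children.** Let $I$ have level $i<k$. Since $3(B+1)\delta<1$, some $m$ is typical on $I$ and on all its children. The learner $v_m^i$ lists $v_m^{i+1}$, so
$$y_I\le F_I(v_m^i)\le\sum_jF_{J_j}(v_m^{i+1})+\theta_i+z_I.$$
Typicality on the children then gives
$$\mathrm{Lag}(I)\le\sum_j\mathrm{Lag}(J_j)+\theta_i+B\theta_{i+1}+z_I+\sum_jz_{J_j}.\tag{12}$$

### C.3 Lag raises the weight of $v^\star$

For an interval $I$ of level $i\ge0$, define
$$\Gamma(I)=\ln\frac{4e\,q_I^+(v^\star)}{q_I(v^\star)}.$$
By (5), $\Gamma(I)\ge1$. If $i<k$, call a child $J_j$ *heavy* if $\mathrm{Lag}(J_j)>12\theta_{i+1}$. Call $I$ *quiet* if $z_{J_j}\le\theta_{i+1}$ for all $j$. Let $\kappa=\ln(16eB)$.

**Lemma C.1.** *For every $I$ of level $0\le i<k$,*
$$\sum_{j:\ J_j\text{ heavy}}\Gamma(J_j)\ \le\ b\,(\Gamma(I)-1)+B\kappa\,\mathbb 1\{I\text{ is not quiet}\}.$$

*Proof.* Let $\Delta_j=\ln\big(\nu_j(v^\star)/\nu_{j-1}(v^\star)\big)\ge0$. Since $q_I^+\ge\nu_B/4$, we have $\sum_j\Delta_j\le\Gamma(I)-1$. Since $\nu_j\ge q_{J_j}^+/B$ and $q_{J_j}\ge\nu_{j-1}/4$, we also have
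$$\Gamma(J_j)\le\Delta_j+\kappa.\tag{13}$$
Summing (13) proves the lemma when $I$ is not quiet.

Now suppose $I$ is quiet, and write $\theta=\theta_{i+1}$. An explorer that is typical on a child $J$ reports a number in $[y_J-2\theta,\ y_J+4\theta]$. Two such reports differ by at most $6\theta$. Hence every pair in $U_{j-1}\times U_{j-1}$ still holds its token when $J_j$ begins.

Let $J=J_j$ be heavy, and put $q=q_J(v^\star)$. By (E2) and (10), at least
$$hq/4-2\delta hq\ \ge\ hq/8$$
explorers $m\in P_J\cap U_{j-1}$ have $\xi_J(m)\le2\theta$. Each of them lists $v^\star$, so its report is at most
$$F_J(v^\star)+4\theta<y_J-8\theta.$$
Each $m'\in U_j$ reports at least $y_J-2\theta$. All these pairs $(m,m')$ therefore spend their tokens on $v^\star$. The mass added is at least
$$\frac{(hq/8)(h/2)}{N^2}\ \ge\ \frac{\alpha^2}{64}\,q\ \ge\ \frac{\alpha^2}{256}\,\nu_{j-1}(v^\star).$$
Thus $\Delta_j\ge\alpha^2/512$. By (13) and (4),
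$$\Gamma(J_j)\le(1+512\kappa/\alpha^2)\,\Delta_j\le b\,\Delta_j.$$
Summing over the heavy children completes the proof. ∎

### C.4 Induction over the levels

For $i\ge0$, let $\lambda_i=14B\theta_i$, so that $\lambda_i=b\lambda_{i+1}$. Set $Z(I)=0$ for a leaf. For any other interval of level $i\ge0$, set
$$Z(I)=z_I+\sum_j\Big(Z(J_j)+(1+14B^2\kappa)\,z_{J_j}\Big).$$
We claim that every interval of level $i\ge0$ satisfies
$$\mathrm{Lag}(I)\le\lambda_i\,\Gamma(I)+Z(I).\tag{14}$$

For leaves this follows from (E3) and $\Gamma\ge1$. For any other $I$, start from (12). Bound the heavy children by the induction hypothesis and the others by $12\theta_{i+1}$. Since $\theta_i+13B\theta_{i+1}\le\lambda_i$, we get
$$\mathrm{Lag}(I)\le\lambda_i+\lambda_{i+1}\sum_{j:\ J_j\text{ heavy}}\Gamma(J_j)+z_I+\sum_j\big(Z(J_j)+z_{J_j}\big).$$
By Lemma C.1, the first two terms are together at most
$$\lambda_i\Gamma(I)+14B^2\kappa\,\theta_{i+1}\mathbb 1\{I\text{ is not quiet}\}.$$
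If $I$ is not quiet, then $\theta_{i+1}\le\sum_jz_{J_j}$. This proves (14).

### C.5 Summing over the epochs

Each epoch's posterior is the next epoch's prior, and the first prior is uniform. The logarithms therefore telescope:
$$\sum_{\text{epochs }I}\Gamma(I)\le B^g\ln(4e)+\ln|\mathcal V|\lesssim L.$$
Apply (12) from the root down to the epochs, recalling that $\theta_i=0$ for $i<0$. Then apply (14) to each epoch. For a constant $C=C(\alpha)$,
$$\mathrm{Lag}([T])+z_{[T]}\ \le\ C\Big(L\sqrt\tau+\sum_Jz_J\Big)=:Y.$$
Since $\tau\le T/L$, (11) gives $\mathbb EY\lesssim\sqrt{TL}$. At least $h/2$ members of $H$ are typical on $[T]$, and each of them satisfies
$$F(v_m^{-g})\le y_{[T]}+z_{[T]}\le F(v^\star)+Y.$$
This proves Lemma B.1. ∎
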